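# On the impact of predictor geometry on the optimal risk of high-dimensional regression with heavy-tailed errors

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the smallest quadratic risk that any estimator can achieve in the model $Y_i=X_i'\beta_0+\epsilon_i$ when $p$ is proportional to $n$. The design may be deterministic, provided its cross-leverages are small. The optimal risk is that of a Gaussian linear model in which observation $i$ has error variance
$$\frac{1}{\mathsf I(t_i)}-t_i .$$
Here $\mathsf I(t)$ is the Fisher information of $\epsilon_i+\mathcal N(0,t)$, and $t_i$ is the leave-one-out prediction variance in that same Gaussian model. The formula is exact for a class of errors that contains the Cauchy, Student and Laplace laws. Outside this class we obtain two-sided bounds. For independent predictors with four moments, the Fisher information matrix is replaced by the inverse of an M-functional of scatter. We also identify the most favorable predictor geometry.

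**Keywords** High-dimensional inference · Information inequality · Fixed design · Robust regression · Second-order Poincaré inequality

**Mathematics Subject Classification** Primary 62C20; Secondary 62J05, 60F05

## 1 Introduction

Consider the linear model
$$Y_i=X_i'\beta_0+\epsilon_i,\qquad 1\le i\le n,\quad X_i\in\mathbb R^p, \tag{1}$$
with i.i.d. errors of density $f$. When $p$ is fixed, the best asymptotic covariance of an estimator is $(X'X)^{-1}$ divided by the Fisher information of $f$. This holds for every design with small leverages, and it requires no moments of the errors.

When $p/n\to\kappa>0$, estimation error acts on M-estimators like additional Gaussian noise [6, 9]. For Gaussian predictors and log-concave errors, Bean, Bickel, El Karoui and Yu [4] found the best convex loss. El Karoui [8] then treated heavy-tailed errors and elliptical predictors, and showed that designs with the same covariance can give very different risks. He left open the question of optimality for heavy-tailed errors [8, Sect. 2.3.4]. His remarks on fixed designs [8, Sect. 2.3.3] cover only typical draws from his random model. Behind both points lies one question: *what replaces the Fisher information matrix for a given high-dimensional design?*

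Exact answers are known for particular random ensembles. They include matrices with independent entries [3] and large sparse random matrices [11]. For a related model with Gaussian noise, rotationally invariant matrices are treated in [16] under a high-temperature condition. These proofs rely on the randomness of the matrix. Results for deterministic matrices [7, 10, 15, 26] and for more general predictor distributions [1, 27] describe particular estimators or algorithms. They do not bound the risk of all estimators.

This paper answers the question for deterministic designs. The only randomness we use is that of the errors and, when there is one, of the prior. The likelihood need not be log-concave, and the design may be as inhomogeneous as one likes, within norm bounds.

The main new ingredient is a sequence of information inequalities. The first is the Cramér–Rao (or van Trees) bound, and each subsequent one improves on its predecessor. For the usual error laws the sequence converges to the risk of an explicit estimator. We know of no earlier sharp lower bound for deterministic designs with non-Gaussian errors in this regime.

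## 2 Results

Fix $\tau\ge0$, and let $A=A_n$ be deterministic with $0\preceq A\preceq \mathrm{Id}_p$. For $\tau>0$ we take $\beta_0\sim\mathcal N(0,\mathrm{Id}_p/(n\tau))$, independent of the errors. This is the diffuse signal that corresponds to the ridge parameter $\tau$ of [8]. Put
$$\mathcal R(A)=\inf_{\widehat\beta}\ \mathbf E\,(\widehat\beta-\beta_0)'A(\widehat\beta-\beta_0).$$
For $\tau=0$, $\mathcal R(A)$ denotes the minimax risk over $\beta_0\in\mathbb R^p$. In both cases the infimum is over all estimators, and $X$ and $f$ are known.

We obtain four results:

1. an exact formula for $\mathcal R(A)$ for deterministic designs, with an estimator that attains it;
2. lower and upper bounds that need no shape condition on $f$;
3. the optimal risk for general independent predictors, and the best geometry among them;
4. the necessity of our design condition for balanced orthogonal designs.

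### 2.1 Preliminaries and technical assumptions

Let $f_t$ be the density of $\epsilon_1+\mathcal N(0,t)$, and let $s_t=-f_t'/f_t$. Set
$$\mathsf I(t)=\int s_t^2f_t,\qquad \mathsf d(t)=\frac1{\mathsf I(t)}-t,\qquad \phi(t)=t\,\mathsf I(t).$$
By Stam's inequality [25], $\mathsf d$ is nondecreasing. By the Cramér–Rao inequality, $\mathsf d\le\mathrm{var}(\epsilon_1)$. For Gaussian errors $\mathsf d$ is constant.

We identify vectors of variances with diagonal matrices. For $D\in(0,\infty)^n$ define
$$\Sigma(D)=(n\tau\,\mathrm{Id}+X'D^{-1}X)^{-1},\qquad T_i(D)=X_i'\Big(n\tau\,\mathrm{Id}+\sum_{j\ne i}\frac{X_jX_j'}{D_j}\Big)^{-1}X_i .$$
If the errors were $\mathcal N(0,D_i)$, these would be the optimal error covariance and the leave-one-out prediction variances. Our system of equations is
$$D_i=\mathsf d(T_i(D)),\qquad 1\le i\le n. \tag{2}$$

We approach (2) through the iteration $D^k=\mathsf d(t^k)$, $t^{k+1}=T(D^k)$, with two starting points.

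- The *lower sequence* $\underline D^k$ starts from $t^0=0$.
- The *upper sequence* $\overline D^k$ starts from $t_i^0=|X_i|^2/(n\tau)$ if $\tau>0$. If $\tau=0$, it starts from $D^0=\mathrm{var}(\epsilon_1)\mathrm{Id}$ and is defined only when this variance is finite.

For an $n\times n$ matrix $M$, put $\iota(M)=\frac1n\sum_{i\ne j}M_{ij}^4$. Below, $B$ is a constant.

- **A1** $p\le Bn$ and $\|X'X/n\|\le B$. If $\tau=0$, then also $X'X/n\succeq B^{-1}\mathrm{Id}$, and the leverages $X_i'(X'X)^{-1}X_i$ are at most $1-1/B$.
- **A2** The density $f$ is positive and locally Lipschitz, and $\mathsf I(0)<\infty$.
- **A3** For each fixed $k$, $\iota(X\Sigma(D^k)X')\to0$ along the lower sequence, and along the upper one when it is defined. If $\tau>0$, then also $\iota(XX'/n)\to0$.
- **M** The function $\phi$ is strictly increasing.

The matrices in **A3** have bounded norm, so **A3** holds as soon as their off-diagonal entries tend to zero uniformly, at any rate. The classical theory asks that leverages be small. We ask this only of the cross-leverages.

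**Example** Conditions **A2** and **M** hold for Cauchy, Student, symmetric stable, Laplace and logistic errors (Lemma 3.6). For $\tau>0$ and $p=O(n)$, conditions **A1** and **A3** hold in probability for i.i.d. predictors with uniformly sub-Gaussian one-dimensional marginals (Appendix 6). No independence between coordinates and no concentration of quadratic forms is needed.

### 2.2 Results and proof strategy

#### 2.2.1 Characterization of the optimal risk

**Theorem 2.1** *Assume **A1–A3** and **M**. If $\tau=0$, assume also that $\mathrm{var}(\epsilon_1)<\infty$. Then (2) has a unique solution $D^*$, and*
$$\mathcal R(A)=\mathrm{trace}\big(A\,\Sigma(D^*)\big)+o(1).$$

This follows from bounds that do not use **M**.

**Theorem 2.2** *Assume **A1–A3**, and fix $k\ge0$.*

*(a) We have $\mathcal R(A)\ge \mathrm{trace}(A\,\Sigma(\underline D^k))-o(1)$.*

*(b) Suppose that the upper sequence is defined. For every $\eta>0$, an estimator of the form (3) below has risk at most $\mathrm{trace}(A\,\Sigma(\overline D^k))+\eta+o(1)$.*

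The estimator consists of $k+1$ weighted ridge regressions. With $D^j=\overline D^j$, put
$$\widetilde Y_i^j=Y_i-\tilde r_i^j+\chi_i^j(\tilde r_i^j),\qquad \widehat\beta^j=\Sigma(D^j)X'(D^j)^{-1}\widetilde Y^j,\qquad \tilde r_i^{j+1}=Y_i-X_i'\widehat\beta^j_{(i)}. \tag{3}$$
Here $\widehat\beta^j_{(i)}$ is the same regression with the pair $(X_i,\widetilde Y_i^j)$ omitted. The function $\chi_i^j$ is a smooth approximation of $s_t/\mathsf I(t)$ at $t=t_i^j$. We start from $\tilde r^0=Y$ if $\tau>0$, and from $\widetilde Y^0=Y-\mathbf E\epsilon$ if $\tau=0$.

The iteration (3) is a version of expectation propagation and adaptive TAP [20, 22], and of orthogonal or vector AMP [17, 24]. What is new here is its analysis under **A3** and the matching lower bound.

#### 2.2.2 Organization of the proof

**First step.** We show that, in a smoothed version of (3), $\tilde r_i^j-\epsilon_i$ is asymptotically $\mathcal N(0,t_i^j)$ and independent of $\epsilon_i$. We also show that the errors of the pseudo-responses $\widetilde Y^j$ are asymptotically uncorrelated, with variances $D_i^j$. The tools are a lemma on products of matrices with small entries, and Chatterjee's second-order Poincaré inequality [5]. The latter was used for fixed designs in [15]. See Appendices 2 and 3.

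**Second step.** We run the same recursion from the true value of $\beta_0$. The result is not an estimator. We show that it nevertheless behaves like a score: it is close to the divergence of a vector field along which $Y$ moves at constant speed. Integration by parts then gives Theorem 2.2(a). See Appendix 4.

Bounding Fisher information by such vector fields is an idea from [2]. For sparse random matrices, a lower bound from the informed fixed point is obtained in [11] by revealing the parameter outside a tree. Our vector fields take the place of that tree, which a dense deterministic design does not have.

**Third step.** Under **M** the lower and upper sequences merge, uniformly in $n$. This is a monotonicity argument of the kind used in [28]. See Appendix 5.

#### 2.2.3 Independent predictors and the best geometry

Now let the $X_i$ be i.i.d. and independent of $(\beta_0,\epsilon)$. Their law may depend on $n$, and $\mathcal R(A)$ is computed conditionally on $X$. We assume:

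- **R** $p\le Bn$, $\ \mathbf E(v'X_1)^4\le B|v|^4$ for all $v\in\mathbb R^p$, and $P(\|X'X/n\|\le B)\to1$.

**Theorem 2.3** *Let $\tau>0$, and assume **R**, **A2** and **M**. The equation*
$$\Gamma^{-1}=\tau\,\mathrm{Id}+\mathbf E\Big[\mathsf I\Big(\frac{X_1'\Gamma X_1}{n}\Big)X_1X_1'\Big] \tag{4}$$
*has a unique positive definite solution, and $\mathcal R(A)=\frac1n\mathrm{trace}(A\Gamma)+o_P(1)$.*

Equation (4) is a regularized form of Maronna's equation for an M-functional of scatter [18], with weight function $\mathsf I$. The predictors affect the optimal risk only through this functional.

For instance, if $\mathbf EX_1X_1'=\mathrm{Id}$ and $|X_1|^2=p$, then $\Gamma$ is a multiple of the identity. The optimal risk is then asymptotically the root $r$ of $\tau r+\phi(r)=p/n$, whatever the dependence between coordinates.

Let $\widehat\phi$ be the least concave majorant of $\phi$ on $[0,\infty)$.

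**Theorem 2.4** *Let $\tau>0$ and $p/n\to\kappa>0$. Let $r_*$ be the root of $\tau r+\widehat\phi(r)=\kappa$. Under **A2**, every predictor distribution satisfying **R** and $\mathbf EX_1X_1'=\mathrm{Id}$ has*
$$\mathcal R(\mathrm{Id})\ge r_*-o_P(1).$$
*If **M** also holds, then $\mathcal R(\mathrm{Id})\to r_*$ in probability for some elliptical distribution supported on at most two spheres. One sphere suffices if $\widehat\phi(r_*)=\phi(r_*)$.*

Thus, under **M**, the elliptical geometry studied in [8] contains the best case among all these distributions. For Gaussian errors, the extremal role of Gaussian predictors was shown in [21].

#### 2.2.4 Balanced orthogonal designs

Suppose that $X'X=n\,\mathrm{Id}$ and that $H=XX'/n$ has constant diagonal $p/n\to\kappa\in(0,1)$. Orthogonal two-level factorial designs are of this type.

**Proposition 2.5** *Let $\tau=0$. If $\iota(H)\to0$, then*
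$$\mathcal R(\mathrm{Id})\to(1-\kappa)\,\phi^{-1}(\kappa) \tag{5}$$
*for every $f$ with finite variance that satisfies **A2** and **M**. If $\iota(H)\not\to0$, then (5) fails for some smooth, symmetric, log-concave $f$ satisfying **A2**.*

For these designs, therefore, **A3** is exactly the right condition.

### 2.3 Discussion of assumptions and results

#### 2.3.1 Relation to optimal loss functions

Take $D=D^*$, $t=T(D^*)$ and $\chi_i=s_{t_i}/\mathsf I(t_i)$ in (3). At a fixed point, the identities of Appendix 1 give
$$n\tau\widehat\beta=\sum_iX_i\,s_{t_i}(\tilde r_i),\qquad Y_i-X_i'\widehat\beta=\tilde r_i-t_is_{t_i}(\tilde r_i).$$
So $\widehat\beta$ is a stationary point of the criterion $\frac1n\sum_i\rho_i(Y_i-X_i'\beta)+\frac\tau2|\beta|^2$ of [8], where
$$\rho_i'\big(y-t_is_{t_i}(y)\big)=s_{t_i}(y).$$
This is the loss of [4], with a smoothing level that the geometry assigns to each observation. For Cauchy errors it is not convex. We make no claim about the global minimizer of this criterion.

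#### 2.3.2 What is not proved

Without **M**, the system (2) may have several solutions. Theorem 2.2 then brackets the optimal risk but need not identify it. For $\tau=0$ and infinite variance we prove only the lower bound. Finally, our errors are $o(1)$ on the scale of $|\widehat\beta-\beta_0|^2$, so they do not resolve the risk of one prescribed coordinate.

## 3 Conclusion

When $p$ is proportional to $n$, observation $i$ is worth as much as a Gaussian observation of variance $\mathsf d(t_i)$. The number $t_i$ measures how well the other observations predict its mean. This rule gives the optimal risk for deterministic designs and for general independent predictors, and it identifies the best geometry among the latter. The main remaining problem is to decide which solution of (2) is the relevant one when **M** fails.

## Appendix 1: Notation and technical elements

We write $|v|$ for the Euclidean norm, and $\|M\|$ and $\|M\|_F$ for the operator and Frobenius norms. For a random vector, $\|v\|_n=(\mathbf E|v|^2/n)^{1/2}$. Constants $c$ do not depend on $n$ or on the observation index. A sequence of matrices with $n$ rows is

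- *bounded* if $\|M\|\le c$ almost surely;
- *negligible* if it is deterministic and $\|M\|_F^2=o(n)$;
- *flat* if it is bounded and $\frac1n\mathbf E\sum_{i,j}M_{ij}^4\to0$, diagonal included.

A bounded negligible matrix is flat. A negligible matrix has trace norm $o(n)$.

Given $D$, write $\Sigma=\Sigma(D)$ and put
$$\Omega=D^{-1}-D^{-1}X\Sigma X'D^{-1},\quad N=D+T(D),\quad J=N\Omega-\mathrm{Id},\quad L=\sqrt{n\tau}\,D^{-1}X\Sigma .$$
The Sherman–Morrison formula and direct multiplication give
$$\Omega_{ii}=1/N_i,\qquad \Omega X=\sqrt{n\tau}\,L,\qquad LL'+\Omega D\Omega=\Omega. \tag{6}$$
If $\tau>0$, then $\Omega=(D+XX'/(n\tau))^{-1}$. The leave-one-out residuals of the weighted ridge regression of a vector $y$ are $N\Omega y$. A superscript $k$ means that $D=D^k$.

For $\tau>0$ we have $T_i\le B/\tau$. Under the assumptions for $\tau=0$, both $T_i(D)$ and $n\|\Sigma(D)\|$ are at most $B\max_jD_j$. Hence, for fixed $k$,
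$$t^k,\ D^k,\ (D^k)^{-1},\ N^k,\ \Omega^k,\ n\Sigma^k\ \text{ are bounded, and }\ \|L^k\|\le c\sqrt\tau. \tag{7}$$
By (6), $J^k$ has zero diagonal. By **A3**, it is flat.

## Appendix 2: Preliminaries

### The scalar problem

Let $(Z_t)$ be a Brownian motion independent of $\epsilon\sim f$. For a function $h(e,z)$, write $\mathbf E_th=\mathbf Eh(\epsilon,Z_t)$ and $\|h\|_t^2=\mathbf E_th^2$. Recall the standard identities
$$s_t(\epsilon+Z_t)=\mathbf E[s_0(\epsilon)\mid \epsilon+Z_t],\qquad t\,s_t(\epsilon+Z_t)=\mathbf E[Z_t\mid\epsilon+Z_t]. \tag{8}$$
The first shows that $s_t(\epsilon+Z_t)$ is a reverse martingale with uniformly integrable squares. It is continuous in $L_2$. For $t>0$ this follows from the continuity of $s_t(y)$ in $(t,y)$, and at $t=0$ from martingale convergence. In particular, $\mathsf I$ and $\mathsf d$ are continuous.

Define
$$\gamma_t^*(e,z)=\frac{s_t(e+z)}{\mathsf I(t)}-z,\qquad \mathcal L_ta=(z-t\,s_0(e))\,a+t\,(\partial_ea-\partial_za).$$
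From (8),
$$\mathbf E_t\gamma_t^*=\mathbf E_t[z\gamma_t^*]=0,\qquad \|\gamma_t^*\|_t^2=\mathsf d(t),\qquad \mathbf E_t[\gamma_t^*-\mathsf d(t)s_0\mid e+z]=0. \tag{9}$$

**Lemma 3.1** *Fix $t_{\max}$ and $\eta>0$. For $t\in[0,t_{\max}]$ there are functions $\gamma_t(e,z)$, $a_t(e,z)$ and $\chi_t(y)$ with the following properties.*

*(a) Each of $\gamma_t$, $\ \chi_t(e+z)-z$ and $\ \mathsf d(t)s_0(e)+\mathcal L_ta_t$ is within $\eta$ of $\gamma_t^*$ in $\|\cdot\|_t$.*

*(b) $\mathbf E_t\gamma_t=\mathbf E_t\partial_z\gamma_t=\mathbf E_ta_t=0$ and $\|\gamma_t\|_t^2=\mathsf d(t)$.*

*(c) $\chi_t$ ranges over a finite subset of $C_c^\infty(\mathbb R)$. The function $a_t$ is a linear combination of $1$ and finitely many fixed elements of $C_c^\infty(\mathbb R^2)$, with coefficients bounded in $t$. So is $\gamma_t$, with the function $z$ also allowed.*

*Proof* Fix $t$ first. Smooth compactly supported $\gamma$ and $\chi$ satisfying (a) exist by density. At $t=0$ take $a=0$.

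For $t>0$, let $m$ be the joint density of $(\epsilon,Z_t)$. Then $m\,\mathcal L_ta=t(\partial_e-\partial_z)(am)$. Suppose that $h\in L_2(m)$ is orthogonal to $\mathcal L_ta$ for all $a\in C_c^\infty$. By mollification, the same holds for compactly supported Lipschitz $a$, and so for $a=\varphi/m$ with $\varphi\in C_c^\infty$. Thus $(\partial_e-\partial_z)h=0$ weakly, and $h$ is a function of $e+z$. By (9), $\gamma_t^*-\mathsf d(t)s_0$ therefore lies in the closure of $\mathcal L_t(C_c^\infty)$.

For fixed $\gamma$, $\chi$ and $a$, the distances in (a) are continuous in $t$. By compactness, finitely many choices cover $[0,t_{\max}]$.

To obtain (b), subtract $\mathbf E_t\gamma+z\,\mathbf E_t\partial_z\gamma$ from $\gamma$. This removes the projection of $\gamma$ on $\mathrm{span}(1,z)$, so by (9) it does not increase the distance to $\gamma_t^*$. Then rescale to norm $\sqrt{\mathsf d(t)}$, which at most doubles the distance.

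Finally, $\mathbf E_t[z\mathcal L_ta]=t\,\mathbf E_ta$, so (9) gives $\sqrt t\,|\mathbf E_ta|\le\eta$. Since $\|\mathcal L_t1\|_t^2=t+t^2\mathsf I(0)$, centering $a$ costs at most $\eta\sqrt{1+t_{\max}\mathsf I(0)}$. It remains to start from a smaller $\eta$. □

### Gaussian inequalities

Let $\omega$ be a standard Gaussian vector and $h$ a Lipschitz function. We use the Poincaré inequalities
$$\mathbf E|h-\mathbf Eh|^m\le c\,\mathbf E|\nabla h|^m,\qquad m=2,4,$$
in which $c$ is absolute and equals $1$ for $m=2$ [23]. We also need the following form of the inequality of [5].

**Lemma 3.2** *If $\nabla h$ is Lipschitz and $|\nabla h|\le\Lambda$, then*
$$\big|\mathbf Ee^{\mathrm i(h-\mathbf Eh)}-e^{-\mathrm{var}(h)/2}\big|\le\Lambda\,(\mathbf E\|\nabla^2h\|^2)^{1/2}.$$

*Proof* Assume $\mathbf Eh=0$. With $\omega'$ an independent copy of $\omega$, put
$$\Theta=\int_0^1\mathbf E_{\omega'}\big\langle\nabla h(\omega),\nabla h(u\omega+\sqrt{1-u^2}\,\omega')\big\rangle\,du.$$
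The Gaussian covariance identity gives $\mathbf E[h\varphi(h)]=\mathbf E[\Theta\varphi'(h)]$, and in particular $\mathbf E\Theta=\mathrm{var}(h)$. By the Poincaré inequality, $\mathrm{var}(\Theta)\le4\Lambda^2\mathbf E\|\nabla^2h\|^2$. The characteristic function $\psi$ of $h$ therefore satisfies
$$|\psi'(\lambda)+\lambda\,\mathrm{var}(h)\psi(\lambda)|\le\lambda\sqrt{\mathrm{var}(\Theta)}.$$
Integrate over $[0,1]$ with the factor $e^{\lambda^2\mathrm{var}(h)/2}$. □

### Products of flat matrices

All random matrices in this subsection are functions of $\omega$. A diagonal matrix $E$ is *regular* if it is bounded and its diagonal is a $c$-Lipschitz function of $\omega$, for the Euclidean norms. A regular $\Delta$ is *centered* if $\mathbf E\Delta$ is negligible. A *word* is a product
$$W=J_0\Delta_1J_1\cdots\Delta_mJ_m,\qquad m\ge0\text{ fixed},$$
in which the $J_l$ are deterministic and flat and the $\Delta_l$ are centered. No independence between the $\Delta_l$ is assumed.

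Let $\mathcal W$ consist of sums of a fixed number of matrices $WE$, with $W$ a word and $E$ regular. Let $\mathcal W^+$ consist of such sums of matrices $WEM_0$ and $M_0$, with $M_0$ deterministic and bounded. If $J$ is deterministic and flat and $\Delta$ is centered, then both classes are preserved by left multiplication by $J\Delta$.

Let $\ell_i(M)$ be the operator norm of the derivative of the $i$th row of $M$ with respect to $\omega$. Call $M$ *rigid* if $\frac1n\sum_i\mathbf E\,\ell_i(M)^2\to0$.

**Lemma 3.3** *Matrices in $\mathcal W$ are flat, and matrices in $\mathcal W^+$ are rigid. If $M$ is bounded and rigid and $\Delta$ is centered, then $\mathbf E[\Delta M]$ is negligible.*

*Proof* We begin with the last claim. For a deterministic unit vector $v$, the Poincaré inequality gives
$$|\mathbf E[\Delta_{ii}(Mv)_i]|\le c\,|\mathbf E\Delta_{ii}|+c\,(\mathbf E\,\ell_i(M)^2)^{1/2}.$$
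Take the supremum over $v$, square, and sum over $i$.

Next we show, by induction on $m$, that words are flat and rigid. This is clear for $m=0$. For $m\ge1$ and $1\le l\le m$, write $W=P_l\Delta_lR_l$, where $P_l$ and $R_l$ are shorter words. Put $\mu_i=\max_{l,j}|(P_l)_{ij}|$. By induction, $\frac1n\sum_i\mathbf E\mu_i^2\to0$.

The derivative of $W$ in a unit direction $u$ is $\sum_lP_l(\partial_u\Delta_l)R_l$, and $\|\partial_u\Delta_l\|_F\le c$. Hence $\ell_i(W)\le c\mu_i$, and $W$ is rigid. The same formula gives
$$|\nabla W_{ij}|^2\le c\sum_l\sum_q(P_l)_{iq}^2(R_l)_{qj}^2 .$$
The right side is at most $c\mu_i^2$, and its sum over $j$ is at most $c$. The $L_4$ Poincaré inequality now yields
$$\sum_j\mathbf E(W_{ij}-\mathbf EW_{ij})^4\le c\,\mathbf E\mu_i^2 .$$
Moreover, $\mathbf EW=J_0\mathbf E[\Delta_1R_1]$ is negligible because $R_1$ is rigid. So $W$ is flat.

It follows that $WE$ is flat. Finally, $\ell_i(WEM_0)\le c\,\ell_i(W)+c\max_j|W_{ij}|$, so $WEM_0$ is rigid. □

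## Appendix 3: Asymptotic normality along the recursion

Write $\epsilon_i=q(\xi_i)$, with $\xi_i$ standard Gaussian and $q$ increasing. By **A2**, $q'$ exists and is locally Lipschitz. Let $\zeta\sim\mathcal N(0,\mathrm{Id}_p)$ be independent of $\xi$, and put $\omega=(\xi,\zeta)$. When $\tau>0$, we take $\beta_0=\zeta/\sqrt{n\tau}$.

Fix tolerances $\eta_0,\eta_1,\dots$, and consider either the lower or the upper sequence. Let $\gamma_i^k,a_i^k,\chi_i^k$ be the functions of Lemma 3.1 for $t=t_i^k$ and $\eta=\eta_k$. Define
$$g_i^k=\gamma_i^k(\epsilon_i,z_i^k),\qquad z^{k+1}=N^kL^k\zeta+J^kg^k. \tag{10}$$
The initial conditions are as follows.

- For the lower sequence, $z^0=0$.
- For the upper sequence with $\tau>0$, $z^0=X\beta_0$.
- For the upper sequence with $\tau=0$, $z^0=0$ and $t^0=0$. Here $\gamma^0$ is instead a constant plus a $C_c^\infty$ function of $e$. We choose it with mean $0$ and variance $\mathrm{var}(\epsilon_1)$, within $\eta_0$ of $e-\mathbf E\epsilon_1$ in $L_2(f)$.

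A *test family* $(h_i)$ consists of linear combinations, with bounded coefficients, of finitely many fixed functions $h(e,z)+s_0(e)\tilde h(e,z)$. Here $h$ and $\tilde h$ are continuous, $|h|\le c(1+|z|)$ and $|\tilde h|\le c$.

**Proposition 3.4** *For each fixed $k$, the following hold.*

*(a) The Jacobians satisfy $\nabla_\xi z^k,\nabla_\epsilon z^k\in\mathcal W$ and $\nabla_\zeta z^k\in\mathcal W^+$. Also $\mathbf Ez^k$ is negligible, and $\mathrm{cov}(z^k)-\mathrm{diag}(t^k)$ is flat.*

*(b) For every test family and $m=1,2$,*
$$\frac1n\sum_i\big|\mathbf E\,h_i(\epsilon_i,z_i^k)^m-\mathbf E_{t_i^k}h_i^m\big|\to0 .$$

*(c) $\mathbf Eg^k$, $\ \mathrm{cov}(g^k)-D^k$ and $\ \mathrm{cov}(g^k,\zeta)$ are negligible.*

*Proof* Part (a) holds for $k=0$; when $z^0=X\beta_0$, this uses $\iota(XX'/n)\to0$. We show that (a) implies (b), (c) and then (a) for $k+1$. We drop the superscript $k$.

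• **Proof of (b).** By (a), $z$ is a $c$-Lipschitz function of $\omega$, so the $z_i$ have bounded centered fourth moments. Note that $\mathrm{cov}(z_i,\xi_j)=\mathbf E\,\partial z_i/\partial\xi_j$. By Lemma 3.3 and Markov's inequality, there is a set of $n-o(n)$ *good* indices on which the following tend to zero uniformly:
$$\mathbf E\|\nabla^2z_i\|^2,\qquad \mathbf Ez_i,\qquad \max_j|\mathrm{cov}(z_i,\xi_j)|,\qquad \max_j|\mathrm{cov}(z_i,z_j)-t_i1_{i=j}| .$$

Take any sequence of good pairs $i\ne j$. Pass to a subsequence along which $t_i$, $t_j$ and all coefficients converge. Apply Lemma 3.2 to linear combinations of $(\xi_i,z_i,\xi_j,z_j)$. This vector converges in law to independent centered Gaussians, with variances $1,\lim t_i,1,\lim t_j$.

Uniform integrability now gives (b) on the good indices for continuous test functions. The law of $\epsilon_i$ is fixed, so we may approximate $s_0$ in $L_2(f)$ by bounded continuous functions to cover all test families. The other indices contribute at most $\frac cn\sum_{i\text{ not good}}(1+(\mathbf Ez_i)^2)=o(1)$.

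• **Proof of (c).** The same limits and Lemma 3.1(b) show that $\mathbf Eg$ is negligible. They also show that the entries of $R=\mathrm{cov}(g)-D$ with both indices good tend to zero uniformly. The matrix $R$ is bounded, by the Poincaré inequality. Hence $R$ is flat.

Put $\Delta=\mathrm{diag}(\partial_z\gamma_i(\epsilon_i,z_i))$. It is regular, and it is centered by (b) and Lemma 3.1(b). The chain rule gives
$$\nabla_\xi g=\Delta\nabla_\xi z+E,\qquad \nabla_\epsilon g=\Delta\nabla_\epsilon z+\widetilde E,\qquad \nabla_\zeta g=\Delta\nabla_\zeta z, \tag{11}$$
where $\widetilde E=\mathrm{diag}(\partial_e\gamma_i)$ and $E=\mathrm{diag}(q'(\xi_i)\partial_e\gamma_i)$. Both are regular, because $\partial_e\gamma_i$ vanishes for $e$ outside a fixed compact set. By Lemma 3.3, $\mathrm{cov}(g,\zeta)=\mathbf E[\Delta\nabla_\zeta z]$ is negligible.

It remains to improve "flat" to "negligible" for $R$. Consider $y=Rg$. Since $R$ is deterministic and flat, (11) shows that $\nabla_\xi y\in\mathcal W$ and $\nabla_\zeta y\in\mathcal W^+$.

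Argue as in (b). After discarding $o(n)$ indices, every subsequential limit $(\bar\xi,\bar z,\bar y)$ of $(\xi_i,z_i,y_i-\mathbf Ey_i)$ is Gaussian, with $\bar\xi$ independent of $(\bar z,\bar y)$. If $\gamma$ is the corresponding limit of $\gamma_i$, Gaussian integration by parts gives
$$\mathrm{cov}(g_i,y_i)\to\mathrm{cov}(\bar z,\bar y)\ \mathbf E\,\partial_z\gamma(q(\bar\xi),\bar z)=0 .$$
These covariances are bounded for all $i$, so $\mathrm{trace}(R\,\mathrm{cov}(g))=o(n)$. Flatness gives $\mathrm{trace}(RD)=o(n)$. Subtracting, we get $\|R\|_F^2=o(n)$.

• **Proof of (a) for $k+1$.** The claims about the Jacobians and the mean follow from (10), (11) and (c). By (c) and (6), up to a bounded negligible matrix,
$$\mathrm{cov}(z^{k+1})=NLL'N+JDJ'=N\Omega N-N\Omega D-D\Omega N+D.$$
The diagonal of this matrix is $N-D=t^{k+1}$. Its off-diagonal entries are bounded multiples of those of $J$. □

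Define
$$S^k=X'(D^k)^{-1}g^k-\sqrt{n\tau}\,\zeta .$$
If the three matrices in Proposition 3.4(c) were zero, the second moment matrix of $S^k$ would be $(\Sigma^k)^{-1}$. In $\mathbf E|A^{1/2}\Sigma^kS^k|^2$, each correction term pairs a matrix of trace norm $o(n)$ with a matrix of operator norm $O(1/n)$, by (7) and **A1**. Hence
$$\mathbf E|A^{1/2}\Sigma^kS^k|^2=\mathrm{trace}(A\Sigma^k)+o(1). \tag{12}$$

## Appendix 4: The lower bound

We use the lower sequence, and we may assume that $\tau>0$, possibly depending on $n$. Indeed, the minimax risk is at least the Bayes risk for any $\tau_n\in(0,1]$. For fixed $n$, the matrices of Appendix 1 are continuous at $\tau=0$. We can thus choose $\tau_n$ so that $J^j$ and $n\Sigma^j$, for $j\le k$, change by at most $1/n$ in norm. Then (7) and the flatness of the $J^j$ persist. Together with **A1**, these are the only properties of the design used for the lower sequence in Appendix 3 and below.

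### Vector fields

Let $\mathbf u=(u_\epsilon,u_\zeta)\in\mathbb R^n\times\mathbb R^p$ be a smooth function of $(\epsilon,\zeta)$, bounded together with its derivatives. Write $\partial_{\mathbf u}$ for the derivative along $\mathbf u$, and put
$$\delta(\mathbf u)=\sum_j\big(u_{\epsilon,j}\,s_0(\epsilon_j)-\partial_{\epsilon_j}u_{\epsilon,j}\big)+\sum_l\big(u_{\zeta,l}\,\zeta_l-\partial_{\zeta_l}u_{\zeta,l}\big).$$
For smooth Lipschitz $h$ with $h/(1+|\zeta|)$ bounded, integration by parts and the product rule give
$$\mathbf E[h\,\delta(\mathbf u)]=\mathbf E[\partial_{\mathbf u}h],\qquad \delta(h\mathbf u)=h\,\delta(\mathbf u)-\partial_{\mathbf u}h. \tag{13}$$
We apply $\delta$ to matrices row by row.

Let $\Delta^k=\mathrm{diag}(a_i^k(\epsilon_i,z_i^k))$. It is centered, by Proposition 3.4(b) and Lemma 3.1(b). Define $n\times(n+p)$ matrices by
$$\mathbf U^0=0,\qquad \mathbf V^k=\Delta^k\mathbf U^k+(D^k-t^k\Delta^k,\ 0),\qquad \mathbf U^{k+1}=(0,\ N^kL^k)+J^k\mathbf V^k .$$
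Let $\mathsf e_i$ be the $i$th basis vector. Along the rows of these matrices, $Y=\epsilon+X\zeta/\sqrt{n\tau}$ satisfies *exactly*
$$\partial_{\mathbf U_i^k}Y=t_i^k\,\mathsf e_i,\qquad \partial_{\mathbf V_i^k}Y=D_i^k\,\mathsf e_i. \tag{14}$$
Indeed, the first identity is trivial for $k=0$, and for each $k$ it implies the second. The second implies the first for $k+1$, because
$$\frac{NLX'}{\sqrt{n\tau}}+JD=N\Omega\Big(\frac{XX'}{n\tau}+D\Big)-D=N-D .$$
By induction and (7), the two blocks of $\mathbf U^k$ satisfy
$$U_\epsilon^k\in\mathcal W,\qquad U_\zeta^k/\sqrt\tau\in\mathcal W^+. \tag{15}$$

**Lemma 3.5** *Given $k$ and $\eta>0$, the tolerances can be chosen so that*
$$\limsup_n\|\delta(\mathbf V^k)-g^k\|_n\le\eta .$$

*Proof* Put $u^j=\delta(\mathbf U^j)-z^j$ and $v^j=\delta(\mathbf V^j)-g^j$. Then $u^0=0$ and $u^{j+1}=J^jv^j$.

Drop the superscript $j$, and evaluate all functions at $(\epsilon_i,z_i)$. The product rule in (13) gives
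$$\begin{aligned}v_i={}&\big[D_is_0+\mathcal L_{t_i}a_i-\gamma_i\big]+a_iu_i-(\partial_ea_i)\,(U_\epsilon)_{ii}\\&+t_i(\partial_za_i)\,(\nabla_\epsilon z)_{ii}-(\partial_za_i)\,(\partial_{\mathbf U_i}z_i-t_i).\end{aligned}$$
By Proposition 3.4(b) and Lemma 3.1(a), the bracket has $\|\cdot\|_n$-norm at most $2\eta_j+o(1)$. The third and fourth terms have norm $o(1)$, because $U_\epsilon$ and $\nabla_\epsilon z$ are flat.

In the last term, $\partial_{\mathbf U_i}z_i$ is the inner product of the $i$th rows of $\mathbf U$ and $(\nabla_\epsilon z,\nabla_\zeta z)$. Both matrices are bounded and rigid. So $\partial_{\mathbf U_i}z_i$ is bounded, and by the Poincaré inequality its variance tends to zero on average over $i$. By (13),
$$\mathbf E\,\partial_{\mathbf U_i}z_i=\mathbf Ez_i^2+\mathbf E[z_iu_i],$$
and $\mathbf Ez_i^2=t_i+o(1)$ uniformly over good indices. Therefore
$$\|v^j\|_n\le K_j\|u^j\|_n+2\eta_j+o(1).$$
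The constant $K_j$ depends only on the bounds for $a_i^j$, $\partial_za_i^j$ and $t^j$. In particular, it depends on no tolerance other than $\eta_j$. The norms $\|J^j\|$ depend on none. We may thus choose $\eta_k,\eta_{k-1},\dots,\eta_0$, in this order. □

### Proof of Theorem 2.2(a)

Drop the superscript $k$, and set
$$\widetilde S=X'D^{-1}\delta(\mathbf V)-\sqrt{n\tau}\,\zeta .$$
For $h\in C_c^\infty(\mathbb R^n)$, (13) and (14) give
$$\mathbf E[\widetilde S\,h(Y)]=X'\,\mathbf E\nabla h(Y)-X'\,\mathbf E\nabla h(Y)=0 .$$
So $\mathbf E[\widetilde S\mid Y]=0$. By (13) again, $\mathbf E[\delta(\mathbf V)\zeta']=\mathbf EV_\zeta=\mathbf E[\Delta U_\zeta]$.

Let $w=\mathbf E[\beta_0\mid Y]-\beta_0$ be the error of the Bayes estimator. Then
$$\mathbf E[\widetilde Sw']=-\mathbf E[\widetilde S\beta_0']=\mathrm{Id}-\frac{X'D^{-1}}{\sqrt n}\ \mathbf E\Big[\Delta\frac{U_\zeta}{\sqrt\tau}\Big].$$
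The last expectation is negligible, by (15) and Lemma 3.3. Since $\|\Sigma\|=O(1/n)$, we obtain
$$\mathbf E[w'A\Sigma\widetilde S]=\mathrm{trace}(A\Sigma)+o(1).$$
By (12) and Lemma 3.5, for $\eta\le1$,
$$\mathbf E|A^{1/2}\Sigma\widetilde S|^2\le\mathrm{trace}(A\Sigma)+c\eta+o(1),$$
where $c$ does not depend on the tolerances. Expanding $\mathbf E|A^{1/2}(w-\Sigma\widetilde S)|^2\ge0$ now gives
$$\mathbf E[w'Aw]\ge\mathrm{trace}(A\Sigma)-c\eta-o(1).$$
As $\eta$ is arbitrary, the result follows. □

## Appendix 5: Last steps of the proof

### Proof of Theorem 2.2(b)

In (3), write $\tilde r^j=\epsilon+\hat z^j$ and $\widetilde Y^j=X\beta_0+\hat g^j$. The leave-one-out formula gives $\tilde r^{j+1}=Y-\widetilde Y^j+N^j\Omega^j\widetilde Y^j$. By (6), (3) therefore reads
$$\hat g_i^j=\chi_i^j(\epsilon_i+\hat z_i^j)-\hat z_i^j,\qquad \hat z^{j+1}=N^jL^j\zeta+J^j\hat g^j .$$
If $\tau>0$, then $\hat z^0=z^0$. If $\tau=0$, the recursion starts from $\hat g^0=\epsilon-\mathbf E\epsilon$, which is within $\eta_0$ of $g^0$, and nothing in it depends on $\beta_0$.

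Compare this recursion with (10). Proposition 3.4(b) and Lemma 3.1(a) give
$$\|\hat g^j-g^j\|_n\le\big(1+\max_i\|(\chi_i^j)'\|_\infty\big)\|\hat z^j-z^j\|_n+2\eta_j+o(1).$$
Moreover, $\hat z^{j+1}-z^{j+1}=J^j(\hat g^j-g^j)$. Choosing the tolerances backwards, as in Lemma 3.5, makes $\limsup_n\|\hat g^k-g^k\|_n$ as small as we wish. Finally,
$$\widehat\beta^k-\beta_0=\Sigma^kS^k+\Sigma^kX'(D^k)^{-1}(\hat g^k-g^k),$$
and $\|\Sigma^kX'\|=O(n^{-1/2})$. The result follows from (12). □

### Proof of Theorem 2.1

The maps $T$ and $\mathsf d$ are monotone and continuous. Hence $\underline D^k$ increases to a solution of (2), and $\overline D^k$ decreases to a solution. Every solution lies between $\underline D^k$ and $\overline D^k$. All the $t_i^k$ lie in an interval $[0,t_{\max}]$ that depends on neither $k$ nor $n$.

For $b\ge1$ we have $T(bD)\le b\,T(D)$. So $b_k=\max_i\overline D_i^k/\underline D_i^k$ satisfies $b_{k+1}\le\Psi(b_k)$, where
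$$\Psi(b)=\max_{0\le t\le t_{\max}}\frac{\mathsf d(bt)}{\mathsf d(t)} .$$
The function $\Psi$ is continuous and nondecreasing. Under **M**, $\mathsf d(t)/t=1/\phi(t)-1$ is strictly decreasing, so $\Psi(b)<b$ for $b>1$. Since $b_0$ is bounded, $b_k\to1$ uniformly in $n$. This proves uniqueness. We also have
$$\Sigma(\underline D^k)\preceq\Sigma(D^*)\preceq\Sigma(\overline D^k)\preceq b_k\,\Sigma(\underline D^k),$$
and the traces of these matrices are bounded uniformly in $k$ and $n$. Apply Theorem 2.2, and then let $k\to\infty$. □

## Appendix 6: Independent predictors

### Verification of A3

Assume **R**, **A2** and $\tau>0$. Put $x_i=X_i/\sqrt n$, and note that $\mathbf E|x_1|^4\le c$. Let $\Gamma_0=0$ for the lower sequence and $\Gamma_0=\mathrm{Id}/\tau$ for the upper one. Define recursively
$$\widetilde D_i^k=\mathsf d(x_i'\Gamma_kx_i),\qquad G^k=\Big(\tau\,\mathrm{Id}+\sum_i\frac{x_ix_i'}{\widetilde D_i^k}\Big)^{-1},\qquad \Gamma_{k+1}=\mathbf E\,G^k_{(1)} .$$
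A subscript in parentheses lists omitted observations. The terms of the sum are independent.

We drop the superscript $k$. By the Sherman–Morrison formula,
$$|v'(G-G_{(i)})v|\le\mathsf I(0)\,(v'G_{(i)}x_i)^2 .$$
By **R**, the right side has second moment at most $c|v|^4/n^2$. So $\|\mathbf EG-\Gamma_{k+1}\|\le c/n$. The Efron–Stein inequality gives $\mathrm{var}(v'Gv)\le c|v|^4/n$, and likewise for $G_{(1)}$. Consequently,
$$\mathbf E\big(T_1(\widetilde D)-x_1'\Gamma_{k+1}x_1\big)^2\le\frac cn,\qquad \frac1n\mathrm{trace}\big(A(G-\Gamma_{k+1})\big)=o_P(1). \tag{16}$$

Write $\widetilde\Omega$ for the matrix $\Omega$ at $\widetilde D$. Its upper left $2\times2$ block is the inverse of $(\widetilde D_i1_{i=j}+x_i'G_{(12)}x_j)_{i,j\le2}$. Hence $|\widetilde\Omega_{12}|\le\mathsf I(0)^2|x_1'G_{(12)}x_2|$, and $\mathbf E\,\iota(\widetilde\Omega)\le c/n$ by **R**. In the same way, $\mathbf E\,\iota(XX'/n)\le c/n$.

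Now work on the event $\|X'X/n\|\le B$. There, all arguments of $\mathsf d$ lie in $[0,B/\tau]$, and the resolvent identity gives
$$\|\Omega^k-\widetilde\Omega^k\|_F+\|n\Sigma^k-G^k\|_F+|T(D^k)-T(\widetilde D^k)|\le c\,|D^k-\widetilde D^k| .$$
We have $D^0=\widetilde D^0$. By induction, using (16) and the uniform continuity of $\mathsf d$, we get $|D^k-\widetilde D^k|^2=o_P(n)$ for each $k$. Thus **A3** holds in probability, and
$$\mathrm{trace}(A\Sigma^k)=\tfrac1n\mathrm{trace}(A\Gamma_{k+1})+o_P(1). \tag{17}$$
By passing to almost surely convergent subsequences, we see that Theorem 2.2 holds with $o_P(1)$ in place of $o(1)$.

Finally, set
$$\Phi(\Gamma,\bar\Gamma)=\Big(\tau\,\mathrm{Id}+\mathbf E\frac{X_1X_1'}{\mathsf d(x_1'\Gamma x_1)+x_1'\bar\Gamma x_1}\Big)^{-1}.$$
Take expectations in the identity
$$\mathrm{Id}=\tau G+\sum_i\frac{G_{(i)}x_ix_i'}{\widetilde D_i+T_i(\widetilde D)},$$
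and replace $T_i(\widetilde D)$ by $x_i'\Gamma_{k+1}x_i$. Tested against two unit vectors, the resulting error is at most $cn^{-1/2}$. This follows from **R**, (16) and Hölder's inequality with exponents $4,4,2$. Therefore
$$\big\|\mathrm{Id}-\Gamma_{k+1}\Phi(\Gamma_k,\Gamma_{k+1})^{-1}\big\|\le cn^{-1/2}. \tag{18}$$

### Proof of Theorem 2.3

Equip the positive definite matrices with Thompson's metric
$$d_T(\Gamma,\bar\Gamma)=\log\min\{b\ge1:\ b^{-1}\Gamma\preceq\bar\Gamma\preceq b\,\Gamma\},$$
which is complete. The expectation in the definition of $\Phi$ has eigenvalues in $[0,\mu_0]$, where $\mu_0=\mathsf I(0)\sqrt B$. It is decreasing in both arguments. Under **M**, multiplying both arguments by $b\ge1$ divides it by at most $b$.

For $0\le\mu\le\mu_0$, the arithmetic–geometric mean inequality gives
$$\tau+\mu/b\ge b^{-\varrho}(\tau+\mu),\qquad \varrho=\frac{\mu_0}{\tau+\mu_0}<1 .$$
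So $\Phi$ is $\varrho$-Lipschitz with respect to the larger of the $d_T$-distances of its two arguments. Equation (4) says that $\Gamma=\Phi(\Gamma,\Gamma)$, and hence it has a unique solution.

Put $d_k=d_T(\Gamma_k,\Gamma)$. By (18), $d_1$ is bounded and $d_{k+1}\le\varrho\max(d_k,d_{k+1})+o(1)$. Thus $d_{k+1}\le\varrho d_k+o(1)$ for both sequences. Combine this with (17) and Theorem 2.2, and let $k\to\infty$. □

### Proof of Theorem 2.4

Since $0\le\phi(t)\le\min(1,\mathsf I(0)t)$, the function $\widehat\phi$ is continuous and nondecreasing, with $\widehat\phi(0)=0$. So $r_*$ is well defined.

Use the lower sequence, for which $\Gamma_k$ is increasing in $k$. Put $\theta_k=x_1'\Gamma_kx_1$ and
$$r_k=\mathbf E\theta_k=\tfrac1n\mathrm{trace}\,\Gamma_k\le B/\tau .$$
Taking the trace in (18) gives
$$\frac pn=\tau r_{k+1}+\mathbf E\frac{\theta_{k+1}}{\mathsf d(\theta_k)+\theta_{k+1}}+o(1)\le\tau r_{k+1}+\mathbf E\phi(\theta_k)+\mathsf I(0)(r_{k+1}-r_k)+o(1).$$
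Fix $m$. Some $k<m$ has $r_{k+1}-r_k\le B/(\tau m)$. By Jensen's inequality, $\mathbf E\phi(\theta_k)\le\widehat\phi(r_m)$. Hence
$$\kappa\le\tau r_m+\widehat\phi(r_m)+\frac{\mathsf I(0)B}{\tau m}+o(1).$$
By Theorem 2.2(a) and (17), $\mathcal R(\mathrm{Id})\ge r_m-o_P(1)$. Letting $m\to\infty$ proves the lower bound.

Now assume **M**. The value $\widehat\phi(r_*)$ is the supremum of $\mathbf E\phi(\lambda^2r_*)$ over laws of $\lambda\ge0$ with at most two atoms and $\mathbf E\lambda^2=1$. This supremum is attained. Indeed, if the larger atom tends to infinity along a maximizing sequence, then its mass vanishes and the limiting value is at most $\phi(r_*)$, which is the value for $\lambda=1$.

Take a maximizer, and let $X_1$ be $\lambda$ times an independent uniform point on the sphere of radius $\sqrt p$. This law is isotropic and uniformly sub-Gaussian, so **R** holds. The matrix $\Gamma=(nr/p)\mathrm{Id}$ solves (4) when
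$$\tau r+\mathbf E\phi(\lambda^2r)=p/n .$$
The root of this equation tends to $r_*$, and Theorem 2.3 applies. □

## Appendix 7: Miscellaneous results

### On Condition M

A law is *self-decomposable* if, for each $b\in(0,1)$, $\epsilon$ has the law of $b\epsilon$ plus an independent variable. Stable laws and Student laws [12] are examples.

**Lemma 3.6** *Under **A2**, Condition **M** holds if $f$ is self-decomposable or log-concave.*

*Proof* The number $\phi(t)$ is the Fisher information of $Z_1+\epsilon/\sqrt t$. In the self-decomposable case, decreasing $t$ adds an independent nondegenerate variable to this sum. The new score is a conditional expectation of the old one, so the information does not increase. If it stayed the same, the two scores would agree almost surely. The new score would then be periodic, which is impossible for an integrable density.

In the log-concave case, $0\le s_t'<1/t$. We have $\mathsf I(t)=\int s_t'f_t$ and $\mathsf I'(t)=-\int(s_t')^2f_t$ [19]. Hence $\phi'(t)=\int s_t'(1-ts_t')f_t>0$. □

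### Proof of Proposition 2.5

Put $\kappa_n=p/n$. If $D=d\,\mathrm{Id}$, then
$$X\Sigma X'=dH,\qquad T_i=\frac{d\kappa_n}{1-\kappa_n},\qquad \mathrm{trace}\,\Sigma=\kappa_nd .$$
So both sequences consist of scalar matrices, and **A3** reduces to $\iota(H)\to0$. The system (2) becomes $\phi(t)=\kappa_n$, with risk $\kappa_n\mathsf d(t)=(1-\kappa_n)t$. Theorem 2.1 gives (5).

For the converse, take $f(x)\propto\exp(-x^2/2+\eta\cos x)$ with $0<\eta<1$. Let $v$ be its variance, and put $Q=\mathrm{Id}-H$. Functions act on vectors coordinatewise.

The best translation-equivariant estimator is minimax [13]. Its risk is $\frac1n\mathbf E|H\epsilon-\mathbf E[H\epsilon\mid Q\epsilon]|^2$. We have $s_0(x)=x+\eta\sin x$, and integration by parts gives $\mathbf E[Hs_0(\epsilon)\mid Q\epsilon]=0$. Hence
$$\mathcal R(\mathrm{Id})=\kappa_nv-\frac{\eta^2}n\,\mathbf E\big|H\,\mathbf E[\sin\epsilon\mid Q\epsilon]\big|^2. \tag{19}$$

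A standard Gaussian law tilted by $e^h$, with $|\nabla h|\le b$, is within quadratic Wasserstein distance $b$ of the standard Gaussian. This follows from the logarithmic Sobolev and transportation inequalities [14]. Apply it with $b=\eta\sqrt n$, both to the law of $H\epsilon$ given $Q\epsilon$ and to the law of $\epsilon$. The sine is bounded and Lipschitz. So replacing $\epsilon$ by a standard Gaussian vector changes the last term of (19) by $O(\eta^3)$, uniformly in $n$.

For Gaussian $\epsilon$, the vector $\mathbf E[\sin\epsilon\mid Q\epsilon]$ has second moments $e^{-1}\sinh Q_{ij}$. Put $\Lambda(x)=e^{-1}(\sinh x-x)$. Since $\mathrm{trace}(HQ)=0$ and $H_{ij}=-Q_{ij}$ for $i\ne j$,
$$\mathcal R(\mathrm{Id})\ge\kappa_n\big(v-\eta^2\Lambda(1-\kappa_n)\big)+\frac{\eta^2}{6e}\,\iota(H)-O(\eta^3). \tag{20}$$

We now expand the right side of (5). Let $y=\epsilon_1+Z_t$. By (8),
$$(1+t)s_t(y)=y+\eta\,\mathbf E[\sin\epsilon_1\mid y].$$
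Also $\mathsf I(t)-1/(v+t)$ is the squared norm of the component of $s_t(y)$ orthogonal to $y$. At $\eta=0$, the corresponding component of $\mathbf E[\sin\epsilon_1\mid y]$ has squared norm $\Lambda(1/(1+t))$. Therefore, locally uniformly in $t>0$,
$$\mathsf d(t)=v-\eta^2\Lambda\Big(\frac1{1+t}\Big)+o(\eta^2).$$
As $\eta\to0$, $\phi^{-1}(\kappa)\to\kappa/(1-\kappa)$. So the right side of (5) equals $\kappa(v-\eta^2\Lambda(1-\kappa))+o(\eta^2)$. If $\limsup_n\iota(H)>0$, then (20) contradicts (5) for small $\eta$. □
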